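\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\title{Exact Recovery by Distributed Adaptive Control of Multi-Agent Systems with Matched Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed adaptive scheme of Imran, Chen, Zhu and Fu needs two conditions that its centralized counterpart does not: a bound on the gradient of the nominal Lyapunov function, and integrable regressors. This paper removes the second condition and determines on which graphs the first can be removed. For matched, linearly parameterized uncertainties with constant parameters, $C^2$ regressors and exact measurements, we construct a finite-dimensional scheme that uses neither a Lyapunov function nor excitation. Every closed-loop solution that exists for all time becomes a solution of the nominal network after a finite time. Existence for all time is guaranteed without communication if bounded inputs cannot make the nominal network escape in finite time. It is guaranteed for every forward complete nominal network if each uncertain agent can be reached, over delay-free links carrying one scalar, from all the agents that it influences. This graph condition is also necessary. Whenever it fails, there is a polynomial, globally asymptotically stable nominal network on which no deterministic causal distributed scheme excludes finite escape. An event-triggered variant, which stores past data, covers real-analytic parameterizations.
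\end{abstract}

\section{Introduction}

A protocol for a multi-agent system (MAS) is usually designed for a nominal model of the agents. When the true dynamics contain unknown parameters, one would like to keep the protocol and attach an adaptive compensator to each agent. The classical compensator follows the gradient of a Lyapunov function of the whole network. On a directed graph, an individual agent is seldom able to evaluate that gradient.

Several designs avoid the difficulty for particular protocols. Examples are the PI error transformation in \cite{psillakis}, the model reference consensus framework in \cite{mei}, and the distributed compensators in \cite{liwang}. They cover broad classes of agents, but the consensus mechanism is part of the design.

A result for general nonlinear protocols was obtained by Imran, Chen, Zhu and Fu \cite[Theorem 3.1]{imran}. Their scheme is of immersion and invariance type \cite{astolfi}, and it was carried over to a class of nonlinear parameterizations in \cite{imran2}. In \cite{imran}, each agent makes its uncancelled uncertainty square integrable, provided that its regressor is a transposed Jacobian. A bound on the gradient of the nominal Lyapunov function then lets the network absorb the remaining perturbation. Such a bound is a real restriction, since globally asymptotically stable systems can be destabilized by integrable, and even by exponentially decaying, perturbations \cite{sontagkrichman,teelhespanha}. The centralized law needs no such bound. This raises the question of whether the restriction belongs to one design or to distributed adaptation itself.

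For a single plant, the closest work is the regulation-triggered least-squares method of Karafyllis, Krstic and Kontorinaki \cite{kk,kkk}. In \cite{kkk} the estimate settles in finite time without persistent excitation. The state is kept under control during learning by a trigger that watches a Lyapunov function of the full state. An agent has no such trigger. Its learning transient may destroy a distant agent while all its own signals remain small.

This paper answers the question for matched uncertainties with constant parameters and exact measurements. Call an uncertain agent \emph{blind} if it influences some agent from which no message can reach it.
\begin{itemize}
\item Theorem~\ref{thm-main} gives a scheme for linear parameterizations with arbitrary $C^2$ regressors. Under the nominal hypotheses of \cite{imran}, it satisfies a Lyapunov inequality of the same form. More generally, it cancels the uncertainties \emph{exactly} after a finite time, provided only that bounded inputs at the blind agents cannot cause a finite escape.
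\item Theorem~\ref{thm-iff} shows that a global distributed solution exists for all forward complete nominal networks on given graphs if and only if no agent is blind. Suppose, for instance, that all agents are uncertain and that messages travel without delay along an interaction graph with a spanning tree. Then the condition is strong connectivity.
\item Theorem~\ref{thm-analytic} extends exact cancellation to real-analytic parameterizations by an event-triggered law that stores past data.
\end{itemize}

Several ingredients are known. The filtered regression is that of \cite{kreisselmeier,adetola}. The use of the eventually constant kernel of a Gramian comes from \cite{kkk}; see also \cite{marino} for estimation along the excited directions only. Integrability is avoided by the dynamic scaling of \cite{karagiannis}. The new elements are a scalar alarm, which makes upstream estimators exact before a downstream escape can take place, and a polynomial network that proves the matching impossibility result.

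\section{Preliminaries and Motivating Examples}

The nominal MAS, with its protocol already in place, is
\begin{equation}\label{nominal}
\dot x_i=f_i(t,x),\qquad x_i\in\R^l,\quad i=1,\dots,n,
\end{equation}
or $\dot x=f(t,x)$. The function $f$ is piecewise continuous in $t$, and it is locally bounded and locally Lipschitz in $x$, uniformly on bounded time intervals. It is \emph{compatible} with a directed interaction graph $\mathcal G$ if $f_i$ depends on $x_j$, $j\ne i$, only when $\mathcal G$ has an edge from $j$ to $i$. It is \emph{forward complete} if all solutions, from all initial times, exist for all future time. The symbol $\|\cdot\|$ denotes the Euclidean norm of the entries of a vector or array, and $\|x\|_R=\|Rx\|$. Paths of length zero are allowed, and differential relations hold almost everywhere.

The uncertain MAS is
\begin{equation}\label{plant}
\dot x_i=f_i(t,x)+d_i,\qquad d_i=h_i(x_i)(w_i-\mu_i),
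\end{equation}
where $w_i\in\R^{m_i}$ is an unknown constant, $\mu_i$ is the adaptive input, and the known regressor $h_i:\R^l\to\R^{l\times m_i}$ is of class $C^2$. The uncertain agents form a set $\mathcal U$, in the sense that $h_i=0$ for $i\notin\mathcal U$. One way to describe the nominal behavior is the following.

\begin{assumption}\label{ass-V}
There are a matrix $R$, a $C^1$ function $V$ and class $\mathcal K_\infty$ functions $\underline\alpha,\bar\alpha,\alpha$ such that
\[
\underline\alpha(\|x\|_R)\le V(x)\le\bar\alpha(\|x\|_R),\qquad
\frac{\partial V}{\partial x}f(t,x)\le-\alpha(\|x\|_R).
\]
\end{assumption}

It gives $\|x(t)\|_R\to0$ along every nominal solution that exists for all time. This means stabilization when $R$ is nonsingular, and consensus when $\ker R=\{x: x_1=\dots=x_n\}$. The proof for the centralized law \cite[Theorem 2.1]{imran} uses Assumption~\ref{ass-V} alone. The distributed result \cite[Theorem 3.1]{imran} also requires
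\begin{equation}\label{grad}
\Big\|\frac{\partial V}{\partial x}\Big\|^2\le\sigma\,\alpha(\|x\|_R)
\end{equation}
for a constant $\sigma>0$, and solutions $\beta_i$ of
\begin{equation}\label{pde}
\frac{\partial\beta_i}{\partial x_i}=-\lambda_ih_i\tp(x_i),\qquad\lambda_i>0.
\end{equation}
With $z_i=w_i-\mu_i$, its closed loop is
\begin{equation}\label{old}
\dot x_i=f_i+h_iz_i,\qquad \dot z_i=-\lambda_ih_i\tp h_iz_i,
\end{equation}
and its conclusion is $\dot U\le-k\alpha(\|x\|_R)$, $0<k<1$, for an augmented Lyapunov function $U$.

As in \cite{imran}, agent $i$ measures $x_i$ and the value of $f_i(t,x)$. In addition, messages may be sent without delay along a directed communication graph $\mathcal C$. The setting of \cite{imran} is the case in which $\mathcal C$ has no edges. Let $\mathcal I_i$ be the set of agents that have a path to $i$ in $\mathcal C$. In particular, $i\in\mathcal I_i$.

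\begin{definition}\label{def-scheme}
A scheme is \emph{distributed} if each $\mu_i(t)$ is a deterministic function of $t$ and of the records
$\{(x_j(s),f_j(s,x(s))): 0\le s\le t,\ j\in\mathcal I_i\}$.
It is \emph{escape-free} if, for all $x(0)$ and $w$, the closed loop has a locally absolutely continuous solution on $[0,\infty)$ and has no solution that is unbounded on a bounded interval. It achieves \emph{exact recovery} if, moreover, each solution on $[0,\infty)$ has a time $t^*<\infty$ after which all $d_i$ are zero.
\end{definition}

After exact recovery, $x$ solves (\ref{nominal}). It therefore has every asymptotic property shared by the nominal solutions, whether or not a Lyapunov function describes that property.

\begin{definition}
Agent $i$ is \emph{blind} if $i\in\mathcal U$ and $\mathcal G$ has a path from $i$ to some $j\notin\mathcal I_i$.
\end{definition}

The hypothesis that replaces (\ref{grad}) is forward completeness with inputs \cite{angeli}, imposed at the blind agents only.

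\begin{assumption}\label{ass-fc}
The system $\dot x=f(t,x)+\bar d(t)$ is forward complete for every bounded measurable $\bar d$ such that $\bar d_i=0$ whenever agent $i$ is not blind.
\end{assumption}

\begin{remark}\label{rem-fc}
If no agent is blind, Assumption~\ref{ass-fc} only says that (\ref{nominal}) is forward complete. It holds on all graphs if $\|f(t,x)\|\le c(1+\|x\|)$. It also holds on all graphs under Assumption~\ref{ass-V} and (\ref{grad}) with $R$ nonsingular, because then $\dot V\le\sigma\|\bar d\|^2/4$.
\end{remark}

Two examples show what can go wrong without (\ref{grad}). In both, the nominal origin is globally asymptotically stable. Hence Assumption~\ref{ass-V} holds with $R=I$, by the converse Lyapunov theorem for locally Lipschitz autonomous systems \cite{teelpraly}.

\begin{example}\label{ex-1}
Consider
\[
\dot x_1=-3x_1+x_1(w_1-\mu_1),\qquad
\dot x_2=\frac{\omega^2-1}{\omega^2+1}\,x_2,\qquad \omega=x_1x_2 .
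\]
For the nominal network the linearization is Hurwitz and $|\omega(t)|\le|\omega(0)|e^{-2t}$, so the origin is globally asymptotically stable. Under (\ref{old}), with any gain $\lambda_1$, the quantity $\lambda_1x_1^2/2+z_1-3\ln z_1$ is conserved. Take $z_1(0)=3$, where $z_1-3\ln z_1$ has its strict minimum. For small $x_1(0)\ne0$ we then have $z_1(t)\ge5/2$ for all $t$. Take also $\omega(0)=3$. Whenever $\omega\ge3$,
\[
\dot\omega/\omega=z_1-3+\frac{\omega^2-1}{\omega^2+1}\ge-\frac12+\frac45>0 .
\]
Thus $\omega\ge3$ for all time and $|x_2(t)|\ge|x_2(0)|e^{4t/5}$. Since $\|f(x)\|\le3\|x\|$, Assumption~\ref{ass-fc} holds, and the scheme below removes this divergence without communication.
\end{example}

\begin{example}\label{ex-2}
Let agent 1 have the state $\eta$ and agent 2 the state $(\bar\eta,\theta,\varrho)$, with
\[
\dot\eta=-\eta+w_1-\mu_1,\quad \dot{\bar\eta}=-\bar\eta,\quad\dot\theta=-\theta,\quad
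\dot\varrho=-\varrho+\theta^2\varrho^3\omega(1-\omega),\quad \omega=(\eta-\bar\eta)^2\varrho^4 .
\]
By Lemma~\ref{lem-trap} below, \emph{every} mismatch $w_1-\mu_1(t)$ that is not almost everywhere zero causes a finite escape from some initial state of agent 2. No improvement of the estimator at agent 1 can help unless information returns from agent 2.
\end{example}

\section{A Distributed Scheme with Exact Recovery}

An agent can compute the component of $w_i$ in the directions that its regressor has excited. The other directions have had no effect on its motion. A locally Lipschitz controller, however, can only use directions whose excitation exceeds a threshold. We lower this threshold in two ways. A local integrator lowers it until all excited directions are in use. An alarm lowers it to zero if a finite escape is approaching.

Every agent, uncertain or not, runs the alarm filter
\begin{equation}\label{alarm}
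\dot a_i=-a_i+\sum_{j:\,j\to i\text{ in }\mathcal C}(a_j-a_i)+e^{M_i},\qquad a_i(0)=0,
\end{equation}
with
\begin{equation}\label{M}
M_i=\|f_i(t,x)\|^2+\|h_i(x_i)\|^2 .
\end{equation}
The scalar $a_i$ is the only signal transmitted. Each relay integrates the alarm once and so weakens its singularity. The exponential compensates for this along paths of any length.

\begin{lemma}\label{lem-alarm}
Let $T<\infty$, and let $M_1,\dots,M_n$ in (\ref{alarm}) be any nonnegative, measurable, locally bounded functions on $[0,T)$. If $\int_0^TM_j\,dt=\infty$ for some $j\in\mathcal I_i$, then $\lim_{t\to T}a_i(t)=\infty$ and $\int_0^Ta_i\,dt=\infty$.
\end{lemma}

{\it Proof:} The system (\ref{alarm}) is positive, so all its states are nonnegative. Put $\bar a_k=e^{nt}a_k$. In-degrees are at most $n-1$, so $\dot{\bar a}_j\ge e^{M_j}$, and $\dot{\bar a}_{k'}\ge\bar a_k$ for each edge $k\to k'$ of $\mathcal C$. Integration along a path of length $q$ from $j$ to $i$ gives
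\[
a_i(t)\ge e^{-nT}J_q(t),\qquad \int_0^ta_i\,ds\ge e^{-nT}J_{q+1}(t),\qquad
J_q(t)=\int_0^t\frac{(t-s)^q}{q!}e^{M_j(s)}ds .
\]
From $e^u\ge u$ we get $(T-s)^qe^{M_j(s)}\ge M_j(s)+q\ln(T-s)$. The logarithm is integrable on $[0,T)$ and $M_j$ is not. By monotone convergence, $J_q(t)\to\infty$ as $t\to T$, for every $q\ge0$. \eproof

The rest of the controller is run by the agents in $\mathcal U$. Its first part collects data:
\begin{equation}\label{data}
\begin{aligned}
\dot\Omega_i&=-\Omega_i+h_i, &\qquad \dot\tau_i&=f_i-h_i\mu_i+x_i-\tau_i,\\
\dot\Gamma_i&=(1-\tr\Gamma_i)\,\Omega_i\tp\Omega_i, & \dot y_i&=(1-\tr\Gamma_i)\,\Omega_i\tp(x_i-\tau_i),
\end{aligned}
\end{equation}
with $\tau_i(0)=x_i(0)$ and with $\Omega_i,\Gamma_i,y_i$ initially zero.

Let $\chi(s)=\exp(-s^2/(1-s^2))$ for $|s|<1$ and $\chi(s)=0$ otherwise. Let $\psi(s)=(1-\chi(s))/s$, with $\psi(0)=0$. Both functions are smooth. Applied to the eigenvalues, they define smooth maps on symmetric matrices. (Locally one may cut the function off and use Fourier inversion.) The second part of the controller is
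\begin{equation}\label{input}
\begin{aligned}
\mu_i&=P_i\hat w_i+\kappa_i\psi(\kappa_i\Gamma_i)\,y_i,\qquad P_i=\chi(\kappa_i\Gamma_i),\qquad\kappa_i=a_i+b_i,\\
\dot b_i&=\tr\big[b_i\Gamma_i\,\chi(b_i\Gamma_i/2)\big],\qquad b_i(0)=1 .
\end{aligned}
\end{equation}
The threshold mentioned above is $1/\kappa_i$. The third part supplies an estimate $\hat w_i$ for the directions that are still below it:
\begin{equation}\label{ii}
\begin{aligned}
\hat w_i&=\xi_i+\lambda_iP_i\hat h_i\tp x_i,\\
\dot\xi_i&=-\lambda_iP_i\hat h_i\tp f_i-\lambda_i\big(\dot P_i\hat h_i\tp+P_i\dot{\hat h}_i\tp\big)x_i,\\
\dot{\hat h}_i&=Dh_i[f_i]+\lambda_ir_i(1+\|Dh_i\|^2)(h_i-\hat h_i),\qquad \hat h_i(0)=h_i(x_i(0)),\\
\dot r_i&=\lambda_ir_i\|h_i-\hat h_i\|^2,\qquad r_i(0)=1 .
\end{aligned}
\end{equation}
Here $\lambda_i>0$, $Dh_i[v]$ is the derivative of $h_i$ at $x_i$ in the direction $v$, and $\xi_i(0)$ is chosen to give any desired initial guess $\hat w_i(0)$. The matrix $\dot P_i$ is computed by the chain rule from the equations for $a_i$, $b_i$ and $\Gamma_i$. No measured signal is differentiated and there is no algebraic loop. The closed loop is locally Lipschitz in its state, and the scheme is distributed.

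For the analysis, put $z_i=w_i-\hat w_i$, $\tilde h_i=h_i-\hat h_i$, and
\[
Z_i=\frac{\|z_i\|^2}{r_i},\qquad Q_i=r_i+\|\tilde h_i\|^2+\frac{Z_i}{2\lambda_i^2},\qquad S_i=\frac{Q_iZ_i}{\lambda_i}.
\]

\begin{theorem}[Distributed Scheme with Exact Recovery]\label{thm-main}
Consider (\ref{plant}), with $f$ compatible with $\mathcal G$, under the controller (\ref{alarm})--(\ref{ii}). Let $x(0)$, $w$, $\hat w_i(0)$ and $\lambda_i>0$ be arbitrary, and let $[0,T)$ be the maximal interval of existence.
\begin{enumerate}
\item[(i)] For $i\in\mathcal U$, the input $\mu_i$ is bounded, $\dot S_i\le-\|d_i\|^2$, and
\begin{equation}\label{L2}
\int_0^T\|d_i\|^2dt\le S_i(0)=\Big(1+\frac{\|z_i(0)\|^2}{2\lambda_i^2}\Big)\frac{\|z_i(0)\|^2}{\lambda_i}.
\end{equation}
If Assumption~\ref{ass-V} and (\ref{grad}) hold, then for each $0<k<1$,
\[
U=V+\frac{\sigma}{4(1-k)}\sum_{i\in\mathcal U}S_i\quad\text{satisfies}\quad\dot U\le-k\alpha(\|x\|_R).
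\]
\item[(ii)] If $T=\infty$, there is $t^*<\infty$ such that every $\mu_i$ is constant and every $d_i$ is zero on $[t^*,\infty)$.
\item[(iii)] If $x$ is bounded on $[0,T)$, then $T=\infty$. If $f(t,x(t))$ is bounded as well, so are all controller states.
\item[(iv)] Under Assumption~\ref{ass-fc}, $T=\infty$, so the scheme achieves exact recovery. If Assumption~\ref{ass-V} also holds, then $\|x(t)\|_R\to0$.
\end{enumerate}
\end{theorem}

{\it Proof:} We drop the index $i$ in arguments about a single uncertain agent.

(i) By (\ref{plant}) and (\ref{data}), $\frac{d}{dt}(x-\tau)=-(x-\tau)+hw$. The initial conditions then give
\[
x-\tau=\Omega w,\qquad y=\Gamma w,\qquad 1-\tr\Gamma=\exp\Big(-\int_0^t\|\Omega\|^2ds\Big)>0 .
\]
Thus $\Gamma$ is positive semidefinite, nondecreasing and bounded. Since $\kappa\psi(\kappa\Gamma)\Gamma=I-P$, we obtain from (\ref{input}) and (\ref{ii})
\begin{equation}\label{err}
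w-\mu=Pz,\qquad d=hPz,\qquad \dot z=-\lambda P\hat h\tp d .
\end{equation}
The matrix $P$ is symmetric with eigenvalues in $[0,1]$. Therefore
\[
\frac{d}{dt}\|z\|^2=-2\lambda(d-\tilde hPz)\tp d\le-\lambda\|d\|^2+\lambda\|\tilde h\|^2\|z\|^2,
\]
and the equation for $r\ge1$ yields $\dot Z\le-\lambda\|d\|^2/r$. Next,
$\dot{\tilde h}=Dh[d]-\lambda r(1+\|Dh\|^2)\tilde h$, so Young's inequality gives
\[
\frac{d}{dt}\|\tilde h\|^2\le-2\lambda r\|\tilde h\|^2+\frac{\|d\|^2}{2\lambda r}.
\]
It follows that $\dot Q\le-\lambda r\|\tilde h\|^2\le0$. As $Q\ge r$, we get $\dot S\le Q\dot Z/\lambda\le-\|d\|^2$, and hence (\ref{L2}). The bounds $r+\|\tilde h\|^2\le Q(0)$ and $\|z\|^2\le\lambda S(0)$ show that $r$, $\tilde h$, $z$ and $\mu$ are bounded. Under Assumption~\ref{ass-V} and (\ref{grad}), Young's inequality gives
\[
\dot V\le-k\alpha(\|x\|_R)+\frac{\sigma}{4(1-k)}\sum_{i\in\mathcal U}\|d_i\|^2,
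\]
which proves the inequality for $U$.

(ii) We begin with an observation valid for finite or infinite $T$. The subspaces $\ker\Gamma(t)$ are nonincreasing in $t$. They therefore equal a fixed subspace $\mathcal N$ on some interval $[t_0,T)$. If $v\in\mathcal N$, then $v\tp\Gamma v=0$ on $[0,T)$. Hence $\Omega v=0$ and
\[
hv=(\dot\Omega+\Omega)v=0\quad\text{on }[0,T).
\]
If $\mathcal N=\R^m$, then $d=0$ and $\mu$ and $b$ are constant, so nothing needs to be proved for this agent. Otherwise, let $\gamma(t)$ be the least eigenvalue of $\Gamma(t)$ on $\mathcal N^\perp$. It is positive and nondecreasing on $[t_0,T)$. Since $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$,
\begin{equation}\label{exact}
t\ge t_0,\quad\kappa(t)\gamma(t)\ge1\quad\Longrightarrow\quad
P(t)\text{ is the orthogonal projector onto }\mathcal N,\ \text{ and }\ d(t)=0 .
\end{equation}

Now let $T=\infty$. We have $0\le\dot b\le2m$. If $b\gamma<1$ throughout $[t_0,\infty)$, then $\dot b\ge\gamma(t_0)\chi(1/2)>0$ there, so $b\gamma\to\infty$, a contradiction. Thus $b\gamma\ge1$ at some time, and by monotonicity at all later times. Since $\kappa\ge b$, (\ref{exact}) shows that $d=0$ and $P$ is constant from then on. By (\ref{err}), $z$ and $\mu$ are constant too. Take $t^*$ to be the largest of these times over the agents. Note also that $b$ is bounded, because $\dot b=0$ when $t\ge t_0$ and $b\ge2/\gamma(t_0)$.

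(iii) Suppose that the network state and $f(t,x(t))$ are bounded on $[0,T)$. For $T<\infty$, the second condition follows from the first. The system (\ref{alarm}) has bounded inputs, and its matrix is Hurwitz by Gershgorin's theorem, so all $a_i$ are bounded. The variable $b$ is bounded, by $\dot b\le2m$ if $T<\infty$ and by (ii) otherwise. The bounds in (i) and the stability of the $\Omega$-filter give boundedness of $\Omega$, $\tau=x-\Omega w$, $\Gamma$, $y$, $r$, $\hat h$ and $\xi=w-z-\lambda P\hat h\tp x$. The whole closed-loop state is thus bounded, which forces $T=\infty$.

(iv) Suppose that $T<\infty$. We first show that
\begin{equation}\label{key}
j\in\mathcal I_i\ \text{ and }\ x_j\text{ is unbounded on }[0,T)\quad\Longrightarrow\quad d_i=0\text{ on some interval }[t',T).
\end{equation}
This is trivial for $i\notin\mathcal U$, so let $i\in\mathcal U$. Boundedness of the inputs gives $\|\dot x_j\|\le C(1+M_j)$ for a constant $C$. Hence $\int_0^TM_j\,dt=\infty$. By Lemma~\ref{lem-alarm}, $\kappa_i(t)\to\infty$ as $t\to T$, and (\ref{exact}) proves (\ref{key}).

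Every $d_i$ is bounded on $[0,T)$. This is clear if $x_i$ is bounded, and otherwise it follows from (\ref{key}) with $j=i$.

By (iii), some $x_j$ is unbounded. Let $\mathcal A$ be the set of agents that have a path to $j$ in $\mathcal G$. For $i\in\mathcal A$, the function $f_i$ depends only on the states of agents in $\mathcal A$. If $i\in\mathcal A$ is not blind, then $i\notin\mathcal U$ or $j\in\mathcal I_i$. By (\ref{key}), there is $t_1<T$ such that $d_i=0$ on $[t_1,T)$ for all these agents.

Define $\bar d_i(t)=d_i(t)$ if $i$ is blind and $t\in[t_1,T)$, and $\bar d_i(t)=0$ otherwise. By Assumption~\ref{ass-fc}, the solution of
\[
\dot{\bar x}=f(t,\bar x)+\bar d,\qquad\bar x(t_1)=x(t_1),
\]
is bounded on $[t_1,T]$. The components of $x$ and $\bar x$ indexed by $\mathcal A$ solve the same initial value problem on $[t_1,T)$, so they agree. Then $x_j$ is bounded, a contradiction. Hence $T=\infty$, and the remaining claims follow from (ii). \eproof

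\begin{remark}
Part (i) gives the inequality of \cite[Theorem 3.1]{imran} without (\ref{pde}). Parts (ii)--(iv) use neither (\ref{grad}) nor (\ref{pde}). When (\ref{pde}) is solvable, $h_i$ need only be locally Lipschitz. In that case, replace (\ref{ii}) by
\[
\hat w_i=\xi_i-P_i\beta_i,\qquad\dot\xi_i=\dot P_i\beta_i-\lambda_iP_ih_i\tp f_i .
\]
Then (\ref{err}) holds with $\hat h=h$, the function $S_i=\|z_i\|^2/(2\lambda_i)$ satisfies $\dot S_i=-\|d_i\|^2$, and the proofs of (ii)--(iv) carry over.
\end{remark}

When $R$ is nonsingular, stability and semiglobal recovery hold on all graphs, even without Assumption~\ref{ass-fc}.

\begin{corollary}\label{cor-semi}
Let Assumption~\ref{ass-V} hold with $R$ nonsingular, and let $0<c_1<c_2$. There is $\epsilon>0$, independent of the gains, with the following property. If $V(x(0))\le c_1$ and $\sum_{i\in\mathcal U}S_i(0)<\epsilon$, then $V(x(t))<c_2$ for all $t\ge0$ and the conclusion of Theorem~\ref{thm-main}(ii) holds. For $z_i(0)$ in any given bounded sets, the condition on $S_i(0)$ is met by large enough $\lambda_i$.
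\end{corollary}

{\it Proof:} On the compact set $\{c_1\le V\le c_2\}$ we have $\alpha(\|x\|_R)\ge\alpha_0$ and $\|\partial V/\partial x\|\le L_0$ for some $\alpha_0,L_0>0$. On that set, $\dot V\le L_0^2\sum_i\|d_i\|^2/(4\alpha_0)$. With $\epsilon=4\alpha_0(c_2-c_1)/L_0^2$, the bound (\ref{L2}) prevents $V$ from rising from $c_1$ to $c_2$. So $x$ is bounded, and parts (iii) and (ii) of Theorem~\ref{thm-main} apply. \eproof

The alarm does not depend on linear parameterization. Consider
\begin{equation}\label{nlp}
\dot x_i=f_i(t,x)+d_i,\qquad d_i=g_i(x_i,w_i,\mu_i),
\end{equation}
where the known function $g_i$ is locally Lipschitz, is real analytic on $\R^{m_i}$ in its second argument, and satisfies $g_i(x_i,v,v)=0$ for all $x_i,v$. Let $g_i=0$ for $i\notin\mathcal U$. In (\ref{alarm}), use
\[
M_i=\|f_i\|^2+\Lambda_i(\|x_i\|),\qquad
\Lambda_i(s)=1+\max\{\|g_i(x_i,v,\mu)\|:\ \|x_i\|,\|v\|,\|\mu\|\le s\}.
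\]
From its stored data, agent $i$ determines the closed set
\[
\mathcal W_i(t)=\Big\{v:\ x_i(s)=x_i(0)+\int_0^s\big[f_i+g_i(x_i,v,\mu_i)\big]ds'\ \text{ for all }s\le t\Big\},
\]
which contains $w_i$. Start with $\mu_i=0$. Whenever $\int_0^ta_i\,ds$ reaches a positive integer, reset $\mu_i$ to the point of least norm in $\mathcal W_i(t)$, with ties broken lexicographically. Between resets, hold $\mu_i$ constant.

\begin{theorem}[Analytic Parameterization]\label{thm-analytic}
If $f$ is compatible with $\mathcal G$ and Assumption~\ref{ass-fc} holds, this distributed scheme achieves exact recovery for (\ref{nlp}). There are finitely many resets in each bounded interval, $\|\mu_i\|\le\|w_i\|$, and $\mu_i$ is eventually constant.
\end{theorem}

{\it Proof:} Construct the solution from reset to reset on its maximal interval $[0,T)$. The bound on $\mu_i$ follows from $w_i\in\mathcal W_i(t)$. On a bounded interval on which $x$ is bounded, the $a_i$ are bounded and there are finitely many resets. So $T<\infty$ is possible only if $x$ is unbounded.

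By right continuity of $\mu_i$, the set $\mathcal W_i(t)$ consists of the common zeros of the analytic maps
\[
v\mapsto g_i(x_i(s),v,\mu_i(s))-d_i(s),\qquad s<t .
\]
Let $\mathbb B=\{v:\|v\|\le\|w_i\|\}$. By Frisch's theorem \cite{frisch}, the ring of germs of real-analytic functions along a compact semianalytic set, such as $\mathbb B$, is Noetherian. The ideals generated by the components of the above maps increase with $t$, so they are constant on some interval $[t_0,T)$. Hence $\mathcal W_i(t)\cap\mathbb B$ is constant there.

Every reset in $[t_0,T)$ therefore selects the same point $v$, and $v\in\mathcal W_i(t)$ for all $t<T$. After the first such reset,
\[
d_i=g_i(x_i,w_i,v)=g_i(x_i,v,v)=0 .
\]
Such a reset occurs whenever $\int_0^Ta_i\,dt=\infty$.

Suppose that $T<\infty$. We have $\|d_j\|\le\Lambda_j(\|w_j\|)\Lambda_j(\|x_j\|)$, so $\|\dot x_j\|\le C(1+M_j)$. Lemma~\ref{lem-alarm} then proves (\ref{key}), and the rest of the proof of Theorem~\ref{thm-main}(iv) gives a contradiction. Thus $T=\infty$. Finally, $\dot a_i\ge-na_i+1$ implies $\int_0^\infty a_i\,dt=\infty$. \eproof

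\section{A Necessary and Sufficient Graph Condition}

We now show that no design can handle a blind agent on every nominal network. The tool is an extension of Example~\ref{ex-2} to a chain of any length $N\ge1$. Let $F\in\R^{N\times N}$ have $-1$ on the diagonal, $1$ on the first subdiagonal and zeros elsewhere, and let $B=[1,0,\dots,0]\tp$. Consider
\begin{equation}\label{trap}
\begin{aligned}
\dot\eta&=F\eta+B\delta(t),\qquad\dot{\bar\eta}=F\bar\eta,\qquad\dot\theta=-\theta,\\
\dot\varrho&=-\varrho+\theta^2\varrho^3\omega(1-\omega),\qquad\omega=(\eta_N-\bar\eta_N)^2\varrho^{4N},
\end{aligned}
\end{equation}
with $\eta,\bar\eta\in\R^N$ and $\theta,\varrho\in\R$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem-trap}
(a) For $\delta=0$, the origin of (\ref{trap}) is globally asymptotically stable and locally exponentially stable.

(b) Let $\delta$ be integrable on an interval $[0,\Delta]$ and not almost everywhere zero there. For every $\eta(0)$, there are $\bar\eta(0)$, $\theta(0)$ and $\varrho(0)$ such that $\varrho$ escapes to infinity before time $\Delta$.
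\end{lemma}

\begin{theorem}[Graph Condition]\label{thm-iff}
For given $\mathcal G$, $\mathcal C$ and $\mathcal U$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] No agent is blind.
\item[(b)] For every dimension $l$, every forward complete $f$ compatible with $\mathcal G$, and all $C^2$ regressors $h_i$, $i\in\mathcal U$, the scheme (\ref{alarm})--(\ref{ii}) achieves exact recovery.
\item[(c)] For every $l\le n+1$, every time-invariant polynomial $f$ compatible with $\mathcal G$ whose origin is globally asymptotically stable, and all constant regressors $h_i$, $i\in\mathcal U$, there is an escape-free distributed scheme. This scheme may depend on $f$ and the regressors in any way.
\end{enumerate}
\end{theorem}

{\it Proof:} Statement (a) implies (b) by Remark~\ref{rem-fc} and Theorem~\ref{thm-main}(iv). Statement (b) implies (c) because a globally asymptotically stable system is forward complete. It remains to show that (c) fails if some agent $i$ is blind.

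Choose a simple path $i=i_1\to\dots\to i_N\to j$ in $\mathcal G$ with $j\notin\mathcal I_i$, and put $l=N+2\le n+1$. Let $\eta_k$ be the first coordinate of agent $i_k$, and let $x_j=(\bar\eta,\theta,\varrho)$. Give these variables the dynamics (\ref{trap}), and let every other coordinate $c$ obey $\dot c=-c$. Take $h_i=[1,0,\dots,0]\tp$ and all other regressors zero, so that $\delta=w_i-\mu_i$. The nominal network is polynomial and compatible with $\mathcal G$. By Lemma~\ref{lem-trap}(a), it is globally asymptotically stable. No $f_k$ with $k\ne j$ depends on $x_j$.

Suppose that some distributed scheme is escape-free, and fix $\Delta>0$. For each $w_i$, take a solution on $[0,\infty)$ with $x(0)=0$. If $\delta=0$ almost everywhere on $[0,\Delta]$, then all records vanish on that interval. In that case $\mu_i$ is the response of the scheme to zero records, which does not depend on $w_i$. This response can equal $w_i$ almost everywhere for at most one value of $w_i$. Fix any other value.

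Now keep all trajectories $x_k$, $k\ne j$, and restart agent $j$ from the initial state given by Lemma~\ref{lem-trap}(b). The records of the agents in $\mathcal I_i$ are unchanged, and so is $\mu_i$. The other inputs are multiplied by zero regressors. We have thus obtained a closed-loop solution that escapes before time $\Delta$, a contradiction. \eproof

\begin{corollary}\label{cor-strong}
Suppose that all agents are uncertain, $\mathcal C=\mathcal G$, and $\mathcal G$ has a directed spanning tree. Then $\mathcal G$ is strongly connected if and only if the following holds: for every $l$, every forward complete $f$ that is compatible with $\mathcal G$ and satisfies Assumption~\ref{ass-V}, and all $C^2$ regressors, some escape-free distributed scheme gives $\|x(t)\|_R\to0$ for all $x(0)$ and $w$.
\end{corollary}

{\it Proof:} If $\mathcal G$ is strongly connected, no agent is blind and Theorem~\ref{thm-main}(iv) applies. Otherwise some agent has no path to the root of the tree, so the root is blind. The network built in the proof of Theorem~\ref{thm-iff} then has no escape-free distributed scheme. It satisfies Assumption~\ref{ass-V} with $R=I$ by \cite{teelpraly}. \eproof

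\begin{remark}
The same network is globally regulated by the centralized law of \cite[Theorem 2.1]{imran}, by LaSalle's principle. The gap is therefore caused by the information structure. Definition~\ref{def-scheme} admits discontinuous, time-varying and infinite-dimensional controllers, as well as messages of any size. Since $\Delta$ is arbitrary in the proof, additional links with a fixed positive delay do not close the gap. On the other hand, no agent is blind if $\mathcal C$ contains the reverse of every edge of $\mathcal G$.
\end{remark}

\section{Network of Second-Order Agents}

Consider the agents
\begin{equation}\label{second}
\dot p_i=v_i,\qquad\dot v_i=\alpha_1p_i+\alpha_2v_i+\zeta_i(p_i,v_i)w_i+u_i,\qquad i=1,\dots,n,
\end{equation}
with $x_i=[p_i,v_i]\tp\in\R^2$, known constants $\alpha_1,\alpha_2$, and known $C^2$ row vectors $\zeta_i$. In \cite[Theorem 4.1]{imran}, $\zeta_i$ is bounded and depends on $v_i$ only. The latter restriction is forced by (\ref{pde}), which for $h_i=[0,\zeta_i\tp]\tp$ gives $\partial\beta_i/\partial p_i=0$. Neither restriction is needed here.

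Let $L$ be the Laplacian of a weighted digraph with a spanning tree, let $L_i$ be its $i$-th row, and let $\pi\tp L=0$, $\pi\tp\mathbf 1=1$. By \cite[Lemmas 4.1 and 4.2]{imran}, there are $\gamma_1,\gamma_2>0$ such that the protocol
\begin{equation}\label{protocol}
u_i^o=-\gamma_1L_ip-\gamma_2L_iv
\end{equation}
makes $p-\mathbf 1\pi\tp p$ and $v-\mathbf 1\pi\tp v$ decay exponentially when there is no uncertainty.

\begin{theorem}\label{thm-second}
Let $u^o(t,x)$ be any protocol that has the regularity required of $f$ and satisfies $\|u^o(t,x)\|\le c(1+\|x\|)$. Apply to (\ref{second}) the controller
\[
u_i=u_i^o-\zeta_i(p_i,v_i)\mu_i,
\]
where $\mu_i$ is generated by (\ref{alarm})--(\ref{ii}) with no communication links and with
\[
f_i=\begin{bmatrix}v_i\\ \alpha_1p_i+\alpha_2v_i+u_i^o\end{bmatrix},\qquad
h_i=\begin{bmatrix}0\\ \zeta_i\end{bmatrix}.
\]
Then exact recovery is achieved. In particular, under (\ref{protocol}) there is a solution $(p_o,v_o)$ of
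\begin{equation}\label{free}
\dot p_o=v_o,\qquad\dot v_o=\alpha_1p_o+\alpha_2v_o
\end{equation}
such that $p-p_o\mathbf 1$ and $v-v_o\mathbf 1$ tend to zero at the nominal exponential rate, with a factor that depends on the trajectory.
\end{theorem}

{\it Proof:} The closed loop has the form (\ref{plant}), and $f$ has linear growth. So Assumption~\ref{ass-fc} holds and Theorem~\ref{thm-main}(iv) gives exact recovery. Under (\ref{protocol}), the state follows the nominal linear network for $t\ge t^*$. As $\pi\tp L=0$, the pair $(\pi\tp p,\pi\tp v)$ solves (\ref{free}) on $[t^*,\infty)$. Let $(p_o,v_o)$ be that solution, extended to $[0,\infty)$. \eproof

\begin{remark}
Under (\ref{protocol}), agent $i$ uses only $p_i$, $v_i$, $L_ip$ and $L_iv$, as in \cite{imran}. The conclusion there is asymptotic agreement on some function of time. Here the agreement is exponential and the limit is a free motion of the nominal agent. The theorem also applies to saturated protocols and to switching graphs with bounded weights. Whatever asymptotic behavior such a protocol produces from all initial times and states is retained.
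\end{remark}

\section{An Illustrative Example}

The six-agent network of \cite{imran} can be treated without simulation. It has $\alpha_1=-1$, $\alpha_2=0$ and the edges
\[
1\to3,\quad3\to2,\quad2\to1,\quad3\to4,\quad4\to5,\quad1\to6,\quad3\to6,\quad6\to5 .
\]
The regressors are $\zeta_i=v_i^3$ for $i=1,2,3$, $\zeta_4=\zeta_5=1$, and $\zeta_6=[v_6^3,1,v_6]$. Theorem~\ref{thm-second} gives exponential agreement on a harmonic oscillation without communication.

For agents 4 and 5 the recovery time can be bounded directly. For these agents $M_i\ge1$, so
\[
a_i(t)\ge e(1-e^{-t}),\qquad\Gamma_i(t)=1-\exp\Big(-\int_0^t(1-e^{-s})^2ds\Big).
\]
At $t=2$ the integral equals $\frac12+2e^{-2}-\frac12e^{-4}>\ln2$. Hence $\Gamma_i>1/2$ and $\kappa_i>2$ for $t\ge2$. Thus $P_i=0$ and $\mu_i=w_i$ for all $t\ge2$, whatever the parameters and the initial state.

Now allow arbitrary forward complete nominal dynamics on the same graph, with all agents uncertain and $\mathcal C=\mathcal G$. Every agent has a path to agent 5, which has no outgoing edge. So all the other agents are blind, and by Theorem~\ref{thm-iff} some nominal networks admit no global distributed solution. Adding the single communication link $5\to1$ makes $\mathcal C$ strongly connected. Exact recovery then holds for all these nominal networks.

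\section{Conclusion}

For matched uncertainties with constant parameters, entering linearly or analytically, finite escape is the only obstacle to recovering the nominal dynamics of an MAS exactly by distributed adaptation. It can be excluded for all forward complete nominal networks precisely when each uncertain agent can be reached by messages from every agent that it influences. One scalar per link is then enough. The results assume exact models, exact measurements, the stated initialization of the filters, and delay-free links. The recovery time depends on the trajectory, and no uniform bound on it is claimed. The effect of noise and of drifting parameters remains to be studied.

\section{Appendix}

{\it Proof of Lemma~\ref{lem-trap}:} Put $E=\eta_N-\bar\eta_N$ and $Y=\varrho^2$. Then
\begin{equation}\label{Y}
\dot Y=-2Y+2\theta^2Y^2\omega(1-\omega),\qquad\omega=E^2Y^{2N},\qquad\theta(t)=\theta(0)e^{-t}.
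\end{equation}

(a) The linearization at the origin is Hurwitz, and $\eta$, $\bar\eta$ and $\theta$ tend to zero. It suffices to show that $Y$ exists for all time and tends to zero. For $\delta=0$, the function $e^tE(t)$ is a polynomial of degree at most $N-1$. If this polynomial is zero, or if $Y(0)=0$, then $\dot Y=-2Y$. Assume that neither is the case.

Suppose that $Y(t)\to\infty$ as $t\to T<\infty$. Since $\omega(1-\omega)\le1/4$, we have $\dot Y\le CY^2$ for some $C>0$. Integrating $\frac{d}{dt}(1/Y)\ge-C$ over $[t,T)$ gives $Y(t)\ge1/(C(T-t))$. A zero of $E$ has order at most $N-1$, so $|E(t)|\ge c(T-t)^{N-1}$ near $T$ for some $c>0$. Therefore
\[
\omega\ge c^2C^{-2N}(T-t)^{-2}>1
\]
near $T$. There $\dot Y<0$, a contradiction.

For large $t$ we have $|E(t)|\ge c'e^{-t}$ with $c'>0$. If $\omega\le1$ at such a time, then $Y\le|E|^{-1/N}\le(c')^{-1/N}e^t$, and so $\theta^2Y\omega(1-\omega)\le C'e^{-t}$ for a constant $C'$. If $\omega>1$, the same expression is nonpositive. Hence $\dot Y\le-Y$ for all large $t$.

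(b) Choose a Lebesgue point $t_1\in(0,\Delta)$ of $\delta$ with $\delta(t_1)\ne0$, and set $\bar\eta(0)=e^{-Ft_1}\eta(t_1)$. Then $\bar\eta(t_1)=\eta(t_1)$, and
\[
E(t)=\int_{t_1}^t\frac{(t-s)^{N-1}}{(N-1)!}e^{-(t-s)}\delta(s)\,ds
=\delta(t_1)\frac{(t-t_1)^N}{N!}+o(|t-t_1|^N).
\]
So there are $t_0\in(0,t_1)$ and $c_2\ge c_1>0$ such that
\[
c_1(t_1-t)^{2N}\le E(t)^2\le c_2(t_1-t)^{2N},\qquad t\in[t_0,t_1].
\]
Choose $Y(0)=Y_0>0$ with $Y_0^{2N}\max_{[0,t_1]}E^2\le1$. Along the function $Y_0e^{-2t}$ we have $0\le\omega\le1$. It is therefore a subsolution of (\ref{Y}) on $[0,t_1]$, for every $\theta(0)$.

Next choose $\varepsilon>0$ so small that
\[
c_2\varepsilon^{2N}\le\frac12,\qquad\frac{\varepsilon}{t_1-t_0}\le Y_0e^{-2t_0},
\]
and let $\underline Y(t)=\varepsilon/(t_1-t)$ on $[t_0,t_1)$. Along $\underline Y$ we have $c_1\varepsilon^{2N}\le\omega\le1/2$, and hence $2\omega(1-\omega)\ge c_1\varepsilon^{2N}$. Moreover,
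\[
\dot{\underline Y}+2\underline Y\le\frac{1+2t_1}{\varepsilon}\,\underline Y^2 .
\]
Finally, choose $\theta(0)$ so large that $\theta(0)^2e^{-2t_1}c_1\varepsilon^{2N}\ge(1+2t_1)/\varepsilon$. Then $\underline Y$ is a subsolution of (\ref{Y}) on $[t_0,t_1)$.

If $Y$ has not escaped by time $t_0$, the first comparison gives $Y(t_0)\ge\underline Y(t_0)$. The second then gives $Y\ge\underline Y$ for as long as $Y$ exists in $[t_0,t_1)$. Thus $Y$ escapes no later than $t_1$. \eproof

\end{document}
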